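# Approximately Invariant Subspaces for Optimal Nonsymmetric Eigenvalue Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of matrix-vector products needed to find an approximate eigenpair of a Hermitian matrix has been known since the 1980s. For general matrices, the classical guarantees depend on eigenvalue gaps and eigenvector conditioning, and are vacuous in the worst case. In this paper, we determine the cost of the general problem, measured by backward error. We show that every sufficiently large Krylov subspace contains an approximately invariant subspace, even when it is far from invariant itself. As a result, $(1+O(\epsilon))\,d/\epsilon^2$ products yield $d$ Schur vectors with residual $\epsilon$, for any matrix of norm at most one and in any dimension. No deterministic algorithm improves the leading constant. For randomized algorithms in large dimension $n$, an eigenpair costs $\Theta(\min\{\epsilon^{-2},\epsilon^{-1}\sqrt{\log n}\})$ products, and a largest or rightmost eigenpair costs $\Theta(\epsilon^{-1}\log n)$. A single run of the Arnoldi process attains each bound.

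## 1. Introduction

Large matrices are usually accessed through products $x\mapsto Ax$. When $A$ is Hermitian, the worst-case number of products needed for an eigenpair is well understood (Kuczyński, 1986; Chou, 1987; Kuczyński & Woźniakowski, 1992). Without symmetry, the standard eigenvalue estimates can behave arbitrarily (Duintjer Tebbens & Meurant, 2012). Approximate invariant subspaces and the largest or rightmost eigenvalue remain topics in a recent list of open questions (Amsel et al., 2026, Sections 3.3 and 3.5).

Our starting point comes from reinforcement learning. Ghosh & Bellemare (2020) certify that an orthogonal representation is stable by showing that it is *approximately invariant* under a nonsymmetric transition matrix. They observe that, for a Krylov subspace, the failure of invariance is carried by a single vector. Their certificate applies when the residual of that vector is small, which need not happen at any practical depth.

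In this paper, we show that having only one such vector is enough, however large its residual. A subspace of dimension $k$ that fails to be invariant in one direction contains an approximate eigenvector with residual about $1/\sqrt k$. Repeating the argument produces a partial Schur basis, with no assumption on gaps or diagonalizability.

We then study random starting vectors, which improve the rate and also locate the outer edge of the spectrum. We finish with matching lower bounds for all adaptive algorithms. Together, these results settle the product complexity of the nonsymmetric eigenpair problem in the backward-error formulation of Section 2.1.

## 2. Background

Throughout, $A\in\mathbb C^{n\times n}$ has spectral norm $\|A\|\le1$, and $\epsilon,\delta\in(0,1)$. We write $\rho(A)$ for the largest modulus and $\alpha(A)$ for the largest real part in the spectrum $\mathrm{Spec}(A)$.

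### 2.1 Approximate Eigenpairs

**Definition 2.1.** An *$\epsilon$-Schur basis* of size $d\le n$ is a matrix $\Phi\in\mathbb C^{n\times d}$ with $\Phi^*\Phi=I$, together with an upper triangular $T$, such that
$$\|A\Phi-\Phi T\|_F\le\epsilon .$$
When $d=1$ we call it an *$\epsilon$-eigenpair* $(\lambda,v)$. The pair is *largest* if $|\lambda|\ge\rho(A)$, and *rightmost* if $\operatorname{Re}\lambda\ge\alpha(A)$.

Such a basis is an exact partial Schur basis of $A-(A\Phi-\Phi T)\Phi^*$, a matrix within $\epsilon$ of $A$. It is also $\epsilon$-invariant in the sense of Ghosh and Bellemare. Allowing slack $\epsilon$ in the last two inequalities would only change constants, since moving $\lambda$ by $\epsilon$ changes the residual by at most $\epsilon$.

An algorithm chooses its products $Ax$ adaptively and works in exact arithmetic. It is *two-sided* if it may also request $A^*x$. Its cost is the worst-case number of products over matrices of order at most $n$. A randomized algorithm must succeed with probability $2/3$ on each input.

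### 2.2 Krylov Methods

With $m$ products, the Arnoldi process determines the action of $A$ on
$$\mathcal K_m=\mathrm{Span}\{b,Ab,\dots,A^{m-1}b\}.$$
It therefore determines
$$\sigma_m(\lambda)=\min_{v\in\mathcal K_m,\ \|v\|=1}\|Av-\lambda v\|,\qquad \Lambda^m_\epsilon=\{\lambda:\sigma_m(\lambda)\le\epsilon\}.$$

These objects are classical. Minimizing $\sigma_m$ is the minimal residual algorithm of Kuczyński (1986). The minimizing vectors are the refined vectors of Jia (1997), and $\Lambda^m_\epsilon$ is the inner estimate of the pseudospectrum proposed by Toh & Trefethen (1996). Our contribution is their worst-case analysis. Since $\sigma_m$ is a 1-Lipschitz singular value of a small matrix, the searches over $\lambda$ below can be done to any inverse-polynomial tolerance in time polynomial in $m$.

### 2.3 Convergence Guarantees

We review the closest earlier results. Table 1 summarizes ours.

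**Hermitian Matrices:** An $\epsilon$-eigenpair costs $\Theta(1/\epsilon)$ products deterministically (Kuczyński, 1986; Chou, 1987). From a random start, $O(\epsilon^{-1/2}\log n)$ products estimate the top eigenvalue (Kuczyński & Woźniakowski, 1992). Simchowitz et al. (2018) give lower bounds for adaptive algorithms.

**Gap-Dependent Bounds:** Analyses of Arnoldi for general matrices involve the separation of the wanted eigenvalues and a measure of nonnormality (Saad, 1980; Beattie et al., 2004). Orthogonal iteration, which Ghosh and Bellemare use to obtain a Schur basis, also requires a gap. We know of no earlier bound for general matrices that depends on $\epsilon$ alone.

**Random Perturbations:** Adding noise makes the eigenvectors reasonably conditioned (Banks et al., 2023), even when the noise is sparse (Shah et al., 2024). Powering then estimates the spectral radius of the perturbed matrix with about $\epsilon^{-1}\mathrm{polylog}(n)$ products. This anticipates the scale of the last row of Table 1. Our result in that row needs no perturbation, returns eigenvectors on every side of the spectrum, and has a matching lower bound.

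| Task | Algorithms | Cost | Lower bound allows $A^*$ |
|---|---|---|---|
| $\epsilon$-Schur basis of size $d$ | Deterministic | Between $d/\epsilon^2-1$ and $(1+5\epsilon)d/\epsilon^2$ | Yes |
| $\epsilon$-eigenpair | Randomized | $\Theta(\min\{\epsilon^{-2},\epsilon^{-1}\sqrt{\log n}\})$ | No |
| Largest or rightmost $\epsilon$-eigenpair | Randomized | $\Theta(\epsilon^{-1}\log n)$ | Yes |

*Table 1. Cost for arbitrary matrices. The lower bounds require $n$ to exceed a fixed polynomial in $d/\epsilon$ (Section 5).*

## 3. Invariance Analysis of Arbitrary Krylov Subspaces

We first assume nothing about the starting vector. A Krylov subspace can then be far from invariant. For the shift $Ae_j=e_{j+1}$ with $b=e_1$ and $m<n$, the compression of $A$ to $\mathcal K_m$ has only one eigenpair, $(0,e_m)$, and its residual is $1$.

### 3.1 From Small Rank to Small Norm

**Definition 3.1.** The *defect* of a subspace $\mathcal K$ is $\dim(\mathcal K+A\mathcal K)-\dim\mathcal K$.

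Krylov subspaces have defect at most one. Our central result turns a bound on the defect into a bound on the residual.

**Theorem 3.1.** *Let $\eta>0$ and $p\ge1$. If $\mathcal K$ has defect at most $p$ and*
$$\dim\mathcal K\ge p\left(\frac1{\eta^2}+\frac4\eta\right),$$
*then $\|Av-\lambda v\|\le\eta$ for some $\lambda\in\mathbb C$ and some unit vector $v\in\mathcal K$.*

All proofs are in Appendix B.

The proof studies the log-determinant of the Gram matrix of $(A-\lambda)|_{\mathcal K}$. Its Laplacian in $\lambda$ has total mass proportional to $\dim\mathcal K$. The density of that mass is controlled by the defect divided by the squared residual, so the residual must be small somewhere. The Laplacian is a curvature of the kind studied by Cowen & Douglas (1978). The inequality resembles that of Berger & Shaw (1973), which concerns hyponormal operators.

### 3.2 Schur Bases

Projecting out an approximate eigenvector lowers the dimension by one and does not raise the defect. A single Krylov subspace can therefore supply many Schur vectors.

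**Theorem 3.2.** *For every $A$ and every starting vector, an $\epsilon$-Schur basis of size $d$ can be obtained from at most*
$$m=\left\lceil\frac d{\epsilon^2}+\frac{4\sqrt d}{\epsilon}\right\rceil+d-1\ \le\ (1+5\epsilon)\frac d{\epsilon^2}$$
*steps of the Arnoldi process.*

### 3.3 Distance to Uncontrollability

A pair $(A,B)$ is *uncontrollable* if an eigenvector of $A^*$ lies in $\ker B^*$. The distance to such a pair is a standard measure of robustness (Eising, 1984). Theorem 3.1 determines, to leading order, how large a change to $A$ can be required.

**Corollary 3.3.** *Let $B\in\mathbb C^{n\times p}$ with $1\le p<n$, and set $x=p/(n-p)$. There is a $\Delta$ with $\|\Delta\|\le\sqrt x+4x$ such that $(A+\Delta,B)$ is uncontrollable. Whenever $p$ divides $n$, some pair with $\|A\|=1$ requires $\|\Delta\|\ge\sqrt x$.*

## 4. Random Starts with Spectral Guarantees

In this section, $b$ is uniform on the unit sphere of $\mathbb C^n$.

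### 4.1 Arbitrary Eigenpairs

The hard instance for Theorem 3.2 has growth ratios $\|A^{j+1}b\|/\|A^jb\|$ that increase steadily with $j$. A random start limits this behavior, because $\|A^jb\|$ then tracks the submultiplicative sequence $\|A^j\|$.

**Theorem 4.1.** *With probability at least $1-\delta$,*
$$\min_\lambda\sigma_m(\lambda)\le\frac{\sqrt{32\log(1+nm^2/\delta)}}{m}.$$

### 4.2 Extremal Eigenpairs

Questions of stability concern the edge of the spectrum. Every point of $\Lambda^m_\epsilon$ is an eigenvalue of a matrix within $\epsilon$ of $A$. We show that these points soon surround all the true eigenvalues.

**Theorem 4.2.** *There is an absolute constant $C$ such that, if $m\ge C\epsilon^{-1}\log\frac{2n}{\epsilon\delta}$, then with probability at least $1-\delta$,*
$$\mathrm{Spec}(A)\subseteq\mathrm{conv}\,\Lambda^m_\epsilon .$$
*On this event, maximizing $|\lambda|$ or $\operatorname{Re}\lambda$ over $\Lambda^m_\epsilon$ gives a largest or rightmost $\epsilon$-eigenpair.*

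Both proofs take the Fourier transform of a windowed trajectory. This device is familiar from the spectral theory of evolution semigroups (Chicone & Latushkin, 1999). The rates come from the choice of window and growth rate.

## 5. Lower Bounds

We now ask whether another algorithm could do better, by choosing its vectors adaptively, using randomness, or using the adjoint.

**Deterministic Algorithms:** The leading constant in Theorem 3.2 is optimal. The proof uses a resisting oracle (Nemirovsky & Yudin, 1983; Chou, 1987) built from truncated creation operators.

**Theorem 5.1.** *If $n\ge4d^2/\epsilon^4$, every deterministic two-sided algorithm for an $\epsilon$-Schur basis of size $d$ has cost at least $d/\epsilon^2-1$.*

**Randomized Algorithms:** The better of Theorems 3.2 and 4.1 is optimal up to a constant. In the next two theorems, $\epsilon\le1/50$, $n\ge\epsilon^{-24}$, and $c>0$ is an absolute constant.

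**Theorem 5.2.** *Every randomized algorithm that finds an $\epsilon$-eigenpair from products with $A$ has cost at least $c\min\{\epsilon^{-2},\epsilon^{-1}\sqrt{\log n}\}$.*

**Extremal Eigenpairs:** For normal matrices, the adjoint reduces estimating $\rho(A)$ or $\alpha(A)$ to a Hermitian problem. In general it gives no such speedup. Our construction hides the extremal eigenvalue in the relative phase of two long cycles.

**Theorem 5.3.** *Every randomized two-sided algorithm for a largest $\epsilon$-eigenpair, or for a rightmost one, has cost at least $c\,\epsilon^{-1}\log n$.*

## 6. Conclusion

We have determined how many matrix-vector products are needed to find approximate eigenpairs of an arbitrary matrix. The one-dimensional defect of a Krylov subspace guarantees convergence without gaps or conditioning. In the deterministic setting, losing symmetry raises the cost from order $\epsilon^{-1}$ to order $\epsilon^{-2}$.

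Our guarantees concern backward error in exact arithmetic. They do not bound the distance to a true eigenvalue, or describe the usual Ritz values. We also leave open whether the adjoint can beat the bound of Theorem 5.2, and the optimal dependence on $d$ when the residual is measured in spectral norm.

## A. Linear Algebra and Probability

### A.1 Commutators

If $\Phi^*\Phi=I$, then for every $T$,
$$\|A\Phi-\Phi T\|_F^2\ge\|A\Phi\|_F^2-\|\Phi^*A\Phi\|_F^2\ge\operatorname{tr}\Phi^*(A^*A-AA^*)\Phi. \tag{1}$$
The first inequality minimizes over $T$. The second uses $\|\Phi^*A\Phi\|_F\le\|A^*\Phi\|_F$.

A *weighted shift* on the basis $e_0,\dots,e_m$ has $Se_j=s_je_{j+1}$ for $j<m$ and $Se_m=0$, with $s_j>0$. The matrix $S^*S-SS^*$ is diagonal. Its entry at $j<m$ is $s_j^2-s_{j-1}^2$, where $s_{-1}=0$.

We write $S_m$ for the shift with $s_j^2=(j+1)/m$. It has norm one, and all of these entries equal $1/m$.

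### A.2 Random Vectors

For a fixed unit vector $u$ and a uniform unit vector $b$, we have $\Pr(|u^*b|^2<t)\le nt$. Taking $u$ to be a top right singular vector of a fixed matrix $X$ gives
$$\Pr\big(\|Xb\|^2<t\|X\|^2\big)\le nt. \tag{2}$$

Let $G_1,\dots,G_m\in\mathbb C^{D\times N}$ have independent standard complex Gaussian entries, and stack them into $G\in\mathbb C^{mD\times N}$. Then $\mathbb E\|GG^*/N-I\|_F^2=(mD)^2/N$. If $N\ge40(mD)^2$, Markov's inequality gives $\|GG^*/N-I\|\le1/2$ with probability at least $0.9$. On that event, simultaneously for all $X_1,\dots,X_m\in\mathbb C^{D\times D}$,
$$\frac N2\sum_j\|X_j\|_F^2\le\Big\|\sum_jX_jG_j\Big\|_F^2\le\frac{3N}2\sum_j\|X_j\|_F^2. \tag{3}$$

### A.3 Adaptive Algorithms

The next lemma is a simple variant of the reduction to block Krylov methods of Chewi et al. (2023).

**Lemma A.1.** *Let $A=WA_0W^*$, with $A_0$ fixed and $W$ Haar unitary. Suppose a deterministic two-sided algorithm makes at most $q$ products and outputs $v$. There is a coupling with independent standard complex Gaussian vectors $g_1,\dots,g_{q+1}$ such that*
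$$W^*v=\sum_{j=1}^{q+1}p_j(A_0,A_0^*)\,g_j .$$
*Here the $p_j$ are noncommutative polynomials of degree at most $q$, whose coefficients may depend on all the randomness. If the algorithm never uses $A^*$, they involve only $A_0$.*

*Proof.* Let $\mathcal V$ be the span of the queries and answers so far. We reveal $W^*$ only on $\mathcal V$. By invariance of Haar measure, $W^*$ remains conditionally uniform among the unitary extensions of the revealed map.

Suppose query $t+1$, say $x$, has a nonzero component orthogonal to $\mathcal V$. Then $W^*$ sends this component to a uniform direction in $(W^*\mathcal V)^\perp$. We generate that direction by projecting a fresh Gaussian $g_{t+1}$ and normalizing. Whether or not such a component exists, $W^*x\in W^*\mathcal V+\mathrm{Span}(g_{t+1})$. We answer by revealing the image under $W$ of $A_0W^*x$ or $A_0^*W^*x$.

By induction, after $t$ products $W^*\mathcal V$ lies in the span of words of length at most $t$ in $A_0,A_0^*$ applied to $g_1,\dots,g_t$. Treat the output as one more query that is not answered. ∎

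## B. Proofs

### Proof of Theorem 3.1

Let $k=\dim\mathcal K$, and choose orthonormal bases of $\mathcal K$ and $\mathcal K+A\mathcal K$. Let $H$ represent $A|_{\mathcal K}$ and let $E$ represent the inclusion. Both have $k$ columns and at most $k+p$ rows, with $\|H\|\le1$ and $E^*E=I$.

Set $M=H-\lambda E$, with least singular value $\sigma(\lambda)$. Suppose for contradiction that $\sigma(\lambda)>\eta$ for all $\lambda$. Then $\Gamma=M^*M$ is invertible, and $u=\log\det\Gamma$ is smooth on $\mathbb C$.

Let $Q=I-M\Gamma^{-1}M^*$. This is the orthogonal projection onto $(\operatorname{range}M)^\perp$, so its rank is at most $p$. The Wirtinger derivatives of $\Gamma$ are $\partial\Gamma=-M^*E$ and $\bar\partial\Gamma=-E^*M$. Hence $\partial u=-\operatorname{tr}(\Gamma^{-1}M^*E)$, and
$$\bar\partial\partial u=\operatorname{tr}(\Gamma^{-1}E^*E)-\operatorname{tr}(\Gamma^{-1}E^*M\Gamma^{-1}M^*E)=\operatorname{tr}(\Gamma^{-1}E^*QE).$$
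It follows that
$$0\le\bar\partial\partial u\le\frac{\|QE\|_F^2}{\sigma(\lambda)^2}. \tag{4}$$

We first compute the total mass. As $r=|\lambda|\to\infty$, we have $\Gamma=r^2I+O(r)$ and $\partial_r\Gamma=2rI+O(1)$. Thus $\partial_ru=2k/r+O(r^{-2})$. The Laplacian equals $4\bar\partial\partial$, so the divergence theorem gives
$$\frac1\pi\int_{\mathbb C}\bar\partial\partial u=k.$$

We next bound the density using (4). On the unit disc, $\|QE\|_F^2\le p$, so the density is strictly below $p/\eta^2$. Outside the disc, $QM=0$ gives $QE=QH/\lambda$, so $\|QE\|_F^2\le p/r^2$. We also have $\sigma(\lambda)\ge r-1$. Therefore
$$k<\frac p{\eta^2}+2p\int_1^\infty\frac{dr}{r\max\{\eta,r-1\}^2}\le\frac p{\eta^2}+\frac{4p}\eta,$$
which contradicts the hypothesis. ∎

### Proof of Theorem 3.2

If the Arnoldi process reaches an invariant subspace, continue it from any new orthogonal vector. If $m\ge n$, it determines $A$, and we return an exact Schur basis. Otherwise it gives an $m$-dimensional subspace $\mathcal K$ of defect at most one on which $A$ is known. Set $\eta=\epsilon/\sqrt d$.

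Suppose orthonormal $\phi_1,\dots,\phi_{j-1}\in\mathcal K$ have been chosen, with $j\le d$. Let $P$ be the projection onto their orthogonal complement. The subspace $P\mathcal K\subseteq\mathcal K$ has dimension $m-j+1\ge\eta^{-2}+4/\eta$.

Both $P\mathcal K$ and its image under $PAP$ lie in $P(\mathcal K+A\mathcal K)$, which has dimension at most $m-j+2$. So $P\mathcal K$ has defect at most one for $PAP$. Theorem 3.1 gives a unit vector $\phi_j\in P\mathcal K$ and a number $\lambda_j$ with
$$\|PA\phi_j-\lambda_j\phi_j\|\le\eta .$$

Define $T_{jj}=\lambda_j$ and $T_{ij}=\phi_i^*A\phi_j$ for $i<j$. Column $j$ of $A\Phi-\Phi T$ is the residual just bounded. Hence $\|A\Phi-\Phi T\|_F^2\le d\eta^2=\epsilon^2$. ∎

### Proof of Corollary 3.3

Choose $\mathcal K\subseteq\ker B^*$ of dimension $n-p$. Its defect for $A^*$ is at most $p$. For $\eta=\sqrt x+4x$ we have $\eta(\eta-4x)\ge x$, which is equivalent to $\eta^{-2}+4/\eta\le1/x$.

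Theorem 3.1 gives a unit $v\in\mathcal K$ with $\|A^*v-\lambda v\|\le\eta$. Setting $\Delta^*=-(A^*v-\lambda v)v^*$ makes $v$ an eigenvector of $(A+\Delta)^*$.

For sharpness, let $m=n/p-1$, $A^*=S_m\otimes I_p$ and $B=e_m\otimes I_p$. By (1), every unit $v\in\ker B^*$ satisfies $\|A^*v-\lambda v\|^2\ge1/m=x$ for all $\lambda$. If such a $v$ is an eigenvector of $(A+\Delta)^*$, then $\|\Delta\|\ge\sqrt x$. ∎

### Proof of Theorem 4.1

Let $a_j=\|A^jb\|^2$ for $0\le j\le m$. If some $a_j$ vanishes, then $\mathcal K_m$ contains an exact eigenvector. So assume that all are positive.

For $r>0$, define a probability distribution on $\{0,\dots,m\}$ by $\pi_j=r^{2j}/(Za_j)$, where $Z$ normalizes. Let $\mu$ be its mean and $V=V(r)>0$ its variance.

**Step 1: a large variance gives a small residual.** We use the window from Stein's variance identity,
$$\psi_j=\sum_{i\le j}\pi_i(\mu-i).$$
It satisfies $\psi_{-1}=\psi_m=0$ and
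$$\sum_{j=0}^m\psi_j=\sum_i(m+1-i)\,\pi_i(\mu-i)=V.$$
For $|\lambda|=r$, put $v_\lambda=\sum_{j<m}\psi_j\lambda^{-j}A^jb\in\mathcal K_m$. Then
$$(\lambda-A)v_\lambda=\lambda\sum_{j=0}^m\pi_j(\mu-j)\lambda^{-j}A^jb.$$
Average over the circle $|\lambda|=r$. Parseval's identity and the Cauchy–Schwarz inequality give
$$\mathbb E\|(\lambda-A)v_\lambda\|^2=\frac{r^2V}Z,\qquad \mathbb E\|v_\lambda\|^2=\frac1Z\sum_j\frac{\psi_j^2}{\pi_j}\ge\frac{V^2}Z.$$
So some $\lambda$ on the circle and some unit $v\in\mathcal K_m$ satisfy $\|v-Av/\lambda\|\le V^{-1/2}$.

If $Av\ne0$, the sine of the angle between the complex lines through $v$ and $Av$ is therefore at most $V^{-1/2}$. Since $\|Av\|\le1$, the distance from $Av$ to $\mathrm{Span}(v)$ is at most $V^{-1/2}$. This also holds if $Av=0$. Hence
$$\min_\lambda\sigma_m(\lambda)\le V(r)^{-1/2}\qquad\text{for every }r>0. \tag{5}$$

**Step 2: some variance is large.** Let $r_0=\min_{1\le j\le m}\|A^j\|^{1/j}>0$, attained at $j_0$. Let $J$ be the largest multiple of $j_0$ not exceeding $m$. Then $J>m/2$, and submultiplicativity gives $a_J\le r_0^{2J}$.

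By (2) and a union bound, with probability at least $1-\delta$ we have $a_j\ge\frac{\delta}{nm}r_0^{2j}$ for all $1\le j\le m$. We work on this event.

Define $f(t)=\log\sum_{j=0}^me^{tj}r_0^{2j}/a_j$, so that $f''(t)=V(r_0e^{t/2})$. With $L=\log(1+nm^2/\delta)$, we have $f(0)\le L$. The terms $j=J$ and $j=0$ give $f(t)\ge tJ$ and $f(-t)\ge0$. At $t=4L/J$,
$$\frac{f(t)-2f(0)+f(-t)}{t^2}\ge\frac{J^2}{8L}\ge\frac{m^2}{32L}.$$
The left side is a value of $f''$. Applying (5) completes the proof. ∎

### Proof of Theorem 4.2

We first find a rightmost point, and then treat all directions at once. Set
$$\theta=\sqrt{\delta/n},\qquad\kappa=\frac{\epsilon\theta}{104},\qquad\tau=1+\frac2\epsilon\log\frac1\kappa,$$
and suppose $m\ge10\tau$. Note that $\tau\ge2$ and $e^{-\tau/2}\le\kappa$.

**Step 1: a normalized trajectory.** Let $\beta=\tau^{-1}\log\|e^{\tau A}\|$, so that $\alpha(A)\le\beta$ and $|\beta|\le1$. Put $y(t)=e^{t(A-\beta)}b$. Since $\|e^{\tau(A-\beta)}\|=1$ and $\|A-\beta\|\le2$,
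$$\|y(0)\|=1,\qquad\|y(2\tau)\|\le1,\qquad\|y(t)\|\le e^{2|t-s|}\|y(s)\|.$$
By (2), $\|y(\tau)\|\ge\theta$ with probability at least $1-\delta$. We work on this event.

Let $\tilde y(t)=e^{-\beta t}\sum_{j<m}(tA)^jb/j!$, which lies in $\mathcal K_m$. On $[0,2\tau]$, both $\|\tilde y-y\|$ and $\|\tilde y'-(A-\beta)\tilde y\|$ are at most
$$e^{2\tau}\sum_{j\ge m-1}\frac{(2\tau)^j}{j!}\le e^{2\tau+2e\tau-(m-1)}\le e^{-\tau}.$$

**Step 2: windowing.** On $[0,2\tau]$ define
$$\psi(t)=e^{-\epsilon|t-\tau|/2}\min\{1,t,2\tau-t\},$$
and set $\psi=0$ elsewhere. The function $z=\psi\tilde y$ is Lipschitz and compactly supported.

Let $U=[0,1]\cup[2\tau-1,2\tau]$. Almost everywhere, $|\psi'|\le\frac\epsilon2\psi+\kappa\mathbf 1_U$. On $U$ we have $\|\tilde y\|\le e^2+1$. Also $\sqrt{2\tau}\,e^{-\tau}\le e^{-\tau/2}\le\kappa$. Therefore
$$\|z'-(A-\beta)z\|_{L^2}\le\frac\epsilon2\|z\|_{L^2}+\sqrt2(e^2+1)\kappa+\kappa\le\frac\epsilon2\|z\|_{L^2}+13\kappa.$$
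For $|t-\tau|\le1/2$ we have $\|z(t)\|\ge e^{-1/4}(\theta/e-\kappa)\ge\theta/4$. So $\|z\|_{L^2}\ge\theta/4$. Since $13\kappa=\epsilon\theta/8$, we obtain
$$\|z'-(A-\beta)z\|_{L^2}\le\epsilon\|z\|_{L^2}.$$

By Plancherel's theorem, some $\xi\in\mathbb R$ has $\hat z(\xi)\ne0$ and
$$\|(\beta+i\xi-A)\hat z(\xi)\|\le\epsilon\|\hat z(\xi)\|.$$
As $\hat z(\xi)\in\mathcal K_m$, the point $\beta+i\xi$ lies in $\Lambda^m_\epsilon$. Its real part is at least $\alpha(A)$.

**Step 3: all directions.** Take $K=\lceil6\pi/\epsilon\rceil$ equally spaced points $\omega$ on the unit circle. Apply Steps 1 and 2 to each $\bar\omega A$, with accuracy $\epsilon/2$ and failure probability $\delta/K$. These matrices share the same Krylov subspace, and the assumed lower bound on $m$ suffices when $C$ is large enough.

With probability at least $1-\delta$, we obtain points $\lambda_\omega\in\Lambda^m_{\epsilon/2}$ such that $\operatorname{Re}\bar\omega(\lambda_\omega-\mu)\ge0$ for every $\mu\in\mathrm{Spec}(A)$. Note that $|\lambda_\omega-\mu|\le3$.

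Given any unit complex number $\nu$, choose $\omega$ with $|\omega-\nu|\le\epsilon/6$. The point $\lambda=\lambda_\omega+\nu\epsilon/2$ lies in $\Lambda^m_\epsilon$ and satisfies $\operatorname{Re}\bar\nu(\lambda-\mu)\ge0$. Thus no line strictly separates an eigenvalue from the compact set $\Lambda^m_\epsilon$, which proves the inclusion. The last claim follows because $|\lambda|$ and $\operatorname{Re}\lambda$ are convex. ∎

### Proof of Theorem 5.1

Suppose the algorithm makes $q<d/\epsilon^2-1$ products. Set $m=q+1$ and
$$A_0=(S_m\otimes I_{q+d})\oplus0.$$
This fits in dimension $n$, because $(q+2)(q+d)\le4d^2/\epsilon^4$. Write $e_i\otimes f_j$ for the basis of the first summand, and let
$$\mathcal U_t=\mathrm{Span}\{e_i\otimes f_j:0\le i\le t,\ 1\le j\le t\}.$$

We construct a unitary $W$ gradually, so that after $t$ products it is defined on $\mathcal U_t$. Given the next query $x$, extend $W$ isometrically to $e_0\otimes f_{t+1}$ so that $x$ lies in its range. Then extend it to $\mathcal U_{t+1}$ in any isometric way. Both $A_0W^{-1}x$ and $A_0^*W^{-1}x$ lie in $\mathcal U_{t+1}$, so we can answer with the image under $W$ of the requested one.

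When the algorithm returns $(\Phi,T)$, extend $W$ to the vectors $e_0\otimes f_{q+1},\dots,e_0\otimes f_{q+d}$ so that its range contains the columns of $\Phi$. Complete $W$ to a unitary. Every answer is consistent with $A=WA_0W^*$.

The columns of $W^*\Phi$ involve only vectors $e_i\otimes f_j$ with $i\le q<m$. On these vectors, $A_0^*A_0-A_0A_0^*$ acts as $1/m$. By (1),
$$\|A\Phi-\Phi T\|_F^2\ge\frac d{q+1}>\epsilon^2.\qquad∎$$

### Proof of Theorem 5.2

Let $q$ be the cost. We may assume $q+2\le\epsilon^{-2}$, since otherwise the bound holds. Set
$$m=q+1,\qquad L=\min\{m,\lfloor\tfrac16\log_2n\rfloor\}.$$

**Step 1: a hard diagonal matrix.** Let $F$ be diagonal of order $D=(m+1)2^L$, with entries
$$\zeta\,e^{-(x_1+\dots+x_L)/(2m)},\qquad\zeta^{m+1}=1,\quad x\in\{0,1\}^L.$$
For $p(z)=\sum_{j\le m}c_jz^j$, summing over $\zeta$ and $x$ gives
$$\|p(F)\|_F^2=D\sum_j|c_j|^2a_j,\qquad a_j=e^{Lg(j/m)},\quad g(t)=\log\frac{1+e^{-t}}2.$$
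In the orthonormalized monomial basis, multiplication by $z$ acts on polynomials of degree below $m$ as a weighted shift with $s_j^2=a_{j+1}/a_j$.

On $[0,1]$ we have $g'\ge-1$ and $g''\ge0.19$. The first bound gives $s_j^2\ge e^{-L/m}\ge1/e$. The second gives $\log(s_j^2/s_{j-1}^2)\ge0.19L/m^2$ for $1\le j<m$. Hence $s_j^2-s_{j-1}^2\ge L/(16m^2)$ for all $0\le j<m$. By (1), for every $\lambda$ and every $p$ of degree at most $q$,
$$\|(F-\lambda)p(F)\|_F\ge\frac{\sqrt L}{4m}\|p(F)\|_F. \tag{6}$$

**Step 2: a random rotation.** Let $N=40(mD)^2$ and $A_0=F\otimes I_N$, acting on $D\times N$ matrices by left multiplication. Its order is at most
$$40(q+2)^5\,8^L\le\epsilon^{-12}\sqrt n\le n.$$
Run the algorithm on $A=WA_0W^*$ with $W$ Haar, and condition on its internal randomness.

By Lemma A.1, its output satisfies $W^*v=\sum_jp_j(F)G_j$ with $\deg p_j\le q$. Apply (3) to this sum and to its image under $F-\lambda$, and then use (6). With probability at least $0.9$,
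$$\|Av-\lambda v\|\ge\frac{\sqrt L}{4\sqrt3\,m}\|v\|.$$
Success with probability $2/3$ therefore forces $m\ge\sqrt L/(7\epsilon)$. Depending on which term defines $L$, either $m\ge1/(49\epsilon^2)$ or $m\ge\sqrt{\lfloor\frac16\log_2n\rfloor}/(7\epsilon)$. Both bounds exceed $2$, so $q\ge m/2$ and the theorem follows. ∎

### Proof of Theorem 5.3

Let $q$ be the cost. Set $\ell=\lfloor1/(14\epsilon)\rfloor\ge3$ and $h=\max\{1,\lceil q/\ell\rceil\}$.

**Step 1: two cycles sharing a vertex.** Take basis vectors $o$ and $e_{s,i}$, for $s\in\{1,2\}$ and $1\le i<\ell$. For $|\zeta|=1$, define $F_\zeta$ by
$$o\mapsto\frac{e_{1,1}+e_{2,1}}{\sqrt2},\qquad e_{s,i}\mapsto e_{s,i+1}\ \ (i<\ell-1),\qquad e_{1,\ell-1}\mapsto\frac o{\sqrt2},\qquad e_{2,\ell-1}\mapsto\frac{\zeta\,o}{\sqrt2}.$$
Assign level $i$ to $e_{s,i}$ and level $0$ to $o$. Then $F_\zeta$ maps each level to the next, modulo $\ell$, with norm one. So $\|F_\zeta\|=1$. Also $F_\zeta^\ell o=\frac{1+\zeta}2o$. In particular, $F_1$ has eigenvalue $1$, with eigenvector $\sum_{j<\ell}F_1^jo$.

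Starting from any level, $2\ell$ steps include a full circuit from $o$ to $o$. If $\operatorname{Re}\zeta\le0$, it follows that $\|F_\zeta^{2\ell}\|\le|1+\zeta|/2\le2^{-1/2}$. For such $\zeta$ and all $|\lambda|\ge1$,
$$\|(\lambda-F_\zeta)^{-1}\|\le\sum_{j\ge0}\|F_\zeta^j\|\le\frac{2\ell}{1-2^{-1/2}}<7\ell. \tag{7}$$

**Step 2: short words have low degree in $\zeta$.** Let $p$ be a noncommutative polynomial of degree at most $q$, and write $p[X]=p(X,X^*)$. Each entry of $p[F_\zeta]$ is a sum over walks of length at most $q$ on the two undirected cycles. The power of $\zeta$ attached to a walk is its signed number of crossings of the edge carrying $\zeta$.

Two successive crossings in the same direction are separated by at least $\ell-1$ other steps. So this power lies in $[-h,h]$, and $\zeta^hp[F_\zeta]$ is a matrix polynomial in $\zeta$ of degree at most $2h$.

Take equally spaced points $\zeta_0,\dots,\zeta_{2h}$ on the closed left half of the unit circle, including its endpoints. They satisfy $|\zeta_i-\zeta_j|\ge|i-j|/h$. The absolute values of their Lagrange polynomials at $1$ therefore sum to at most
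$$\sum_{i=0}^{2h}\frac{(2h)^{2h}}{i!\,(2h-i)!}=\frac{(4h)^{2h}}{(2h)!}\le(2e)^{2h}\le30^h.$$
Let $F=\bigoplus_iF_{\zeta_i}$, which has order $D\le6h\ell$. Interpolation gives
$$\|p[F_1]\|_F\le30^h\|p[F]\|_F. \tag{8}$$

**Step 3: hiding one copy of $F_1$.** Set $m=q+1\le2h\ell$ and $N=40\cdot900^h(mD)^2$. Let
$$A_0=(F\otimes I_N)\oplus F_1.$$
This matrix has norm one, eigenvalue $1$, and order at most $2DN\le10^{10h}\ell^5$.

Suppose this order is at most $n$. Run the algorithm on $A=WA_0W^*$ with $W$ Haar, and condition on its internal randomness. By Lemma A.1, $W^*v=(v_1,v_2)$, where
$$v_1=\sum_{j=1}^mp_j[F]\,G_j,\qquad v_2=\sum_{j=1}^mp_j[F_1]\,g'_j,$$
and the $G_j$ and $g_j'$ are standard Gaussian.

With probability at least $0.8$, both (3) and the Markov bound $\sum_j\|g'_j\|^2\le20m\ell$ hold. Then Cauchy–Schwarz and (8) give
$$\|v_2\|^2\le20m\ell\cdot900^h\sum_j\|p_j[F]\|_F^2\le\frac N2\sum_j\|p_j[F]\|_F^2\le\|v_1\|^2.$$
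A largest or rightmost pair must have $|\lambda|\ge1$. For a unit vector $v$, (7) then gives
$$\|Av-\lambda v\|\ge\frac{\|v_1\|}{7\ell}\ge\frac1{7\sqrt2\,\ell}>\epsilon .$$
So the algorithm fails with probability at least $0.8$, a contradiction.

It follows that $10^{10h}\ell^5>n$. Since $\ell^5\le\sqrt n$, we get $h>\frac1{20}\log_{10}n$. Finally, $\log_{10}n\ge24\log_{10}50>40$, so
$$q>\ell(h-1)\ge\frac\ell{40}\log_{10}n\ge c\,\epsilon^{-1}\log n.\qquad∎$$
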